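# Markov measures with prescribed marginals when multiinformation is infinite

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether every probability measure on a finite product of standard Borel spaces has the same clique marginals as some measure that is globally Markov for a given graph. This is known for chordal graphs and for measures of finite multiinformation. We show that it fails for every non-chordal graph. For one bipartite graph on nine vertices it fails even though all the clique marginals have finite multiinformation. It holds on every graph for measures with a Lebesgue density, provided that singular Markov measures are admitted.

## Introduction

The conditional product extends two overlapping marginals so that their remaining parts are independent given the overlap. Studený [13, Consequence 3] showed that, when both marginals have finite multiinformation, this product exists and is the extension of least multiinformation. We ask whether it has an analogue for marginals prescribed on the cliques of a graph. Suppose that these marginals have some common extension. Must they have one with the conditional independences described by the graph?

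The answer is positive in the familiar situations. For chordal graphs one takes successive conditional products [4]. For regular Gaussian measures one maximizes a determinant [6]. More generally, if some extension has finite multiinformation, Csiszár's projection theorem [3] supplies a minimizer, and it is Markov. Related completion problems have been studied for Gaussian processes [15] and for density operators [10]. The classical negative result for non-chordal graphs, due to Vorob'ev [14], concerns a different phenomenon: consistent marginals may have no extension at all. We know of no earlier example in which an extension exists but a Markov extension does not.

We construct such an example on every non-chordal graph. Showing that multiinformation cannot be minimized would not suffice, because a Markov measure need not be a minimizer and need not factorize [12]. The proof has to control all extensions, including singular ones.

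Section 1 collects the definitions and the known positive cases. Section 2 describes a measure on four variables. Section 3 shows that a Markov measure with the same marginals on the four-cycle would solve a functional equation having no measurable solution. This yields a characterization of chordal graphs (Consequence 1). Section 4 gives an example in which every prescribed marginal has finite multiinformation (Proposition 3). Section 5 proves the positive result for densities (Proposition 4).

## 1. Definitions and known facts

Let $G$ be a simple undirected graph on a finite set $N$, and let $P$ be a probability measure on a product of standard Borel spaces $X_i$, $i\in N$. As in [13], $P^A$ denotes a marginal and $I(A;B|C)$ denotes conditional independence. The *multiinformation* $M(P)$ is the relative entropy of $P$ with respect to $\prod_i P^{\{i\}}$. We call $P$ *marginally continuous* if it is absolutely continuous with respect to this product.

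**Definition 1.** A *separation* is a partition $(A,B,C)$ of $N$ such that $A,B$ are nonempty and no edge joins them; $C$ may be empty. A measure is *Markov* if it satisfies $I(A;B|C)$ for every separation. This is the usual global Markov property. A *Markov counterpart* of $P$ is a Markov measure $Q$ with $Q^K=P^K$ for every clique $K$.

The next two statements are essentially known (see [3, 4, 8]).

**Lemma 1.** *Let $(A,B,C)$ be a separation with $C$ complete. If $P^{A\cup C}$ and $P^{B\cup C}$ have Markov counterparts for the induced subgraphs, then the conditional product of these counterparts is a Markov counterpart of $P$.*

*Proof.* The two counterparts agree on $C$, and their conditional product has the required marginals. Let $(A',B',C')$ be a separation. Since $C$ is complete, we may assume that $C\cap B'=\emptyset$. Put $B_1=B'\cap A$ and $B_2=B'\cap B$.

By $I(A;B|C)$ and the Markov property of the first counterpart, the conditional law of $x_{B_1}$ given all other coordinates depends only on $x_{C'}$. The same holds for $B_2$. Thus $I(B_1;A'|C'\cup B_2)$ and $I(B_2;A'|C')$ hold, and together they give $I(B';A'|C')$. ∎

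**Proposition 1.** *$P$ has a Markov counterpart if* (a) *$G$ is chordal, or* (b) *$M(P)<\infty$, or* (c) *all $X_i$ are countable.*

*Proof.* a) A chordal graph that is not complete has a separation with $C$ complete. Use Lemma 1 and induction.

b) The measures with the clique marginals of $P$ form a convex set, closed in variation. Relative entropy attains its minimum on such a set whenever it is finite somewhere on it [3, Theorem 2.1]. Let $Q$ minimize $M$, and let $(A,B,C)$ be a separation. The conditional product of $Q^{A\cup C}$ and $Q^{B\cup C}$ lies in the same set. By [13, Proposition 4], its multiinformation is $M(Q)$ minus the conditional mutual information of $A$ and $B$ given $C$ under $Q$. Hence the latter vanishes.

c) Condition $P$ on finite sets increasing to the whole space and apply (b). The counterparts form a tight sequence because their one-dimensional marginals converge. A subsequence converges in variation, and the polynomial equations expressing conditional independence pass to the limit. ∎

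## 2. A measure on four variables

### The parameter space

Let $(n_k,s_k)$, $k\in\mathbb Z$, be independent identically distributed pairs. Here $n_k=n$ with probability $1/(n(n+1))$ for $n\ge1$, and, given $n_k$, the variable $s_k$ is uniform on $\{1,\dots,2^{4^{n_k}}\}$. Let $\rho$ be independent of these pairs and uniform on $\mathbb Z_3$. Denote by $(\Omega,\lambda)$ the probability space of the points $\omega=(\rho,(n_k,s_k)_k)$, and put
$$T\omega=(\rho+1,(n_{k+1},s_{k+1})_k),\qquad \kappa(\omega)=2^{4^{n_0}}.$$
The map $T$ preserves $\lambda$. Its square is ergodic, being the product of an ergodic rotation and a mixing map.

Let $\bar\omega$ be $\omega$ with $s_0$ replaced by $1$. Exactly $\kappa(\omega)$ points $\omega'$ satisfy $\bar\omega'=\bar\omega$, and they are conditionally equiprobable.

The following lemma is a variant of the logarithmic moment condition for stationary autoregressions (cf. [2]).

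**Lemma 2.** *There are no measurable functions $h:\Omega\to[-\infty,\infty]$ and $e:\Omega\to\mathbb R$, with $e$ bounded, such that*
$$h\circ T=-2h-\log_2\kappa+e\quad\text{a.e.}\tag{1}$$

*Proof.* By (1), the disjoint sets $\{h=\infty\}$ and $\{h=-\infty\}$ are exchanged by $T$. They have equal measure and are $T^2$-invariant, so both are null. Iterating (1) gives
$$h-(-\tfrac12)^m\,h\circ T^m=\sum_{k=0}^{m-1}(-\tfrac12)^{k+1}\bigl(4^{n_k}-e\circ T^k\bigr).$$
Hence the sums $\sum_{k=0}^{m-1}(-\frac12)^k4^{n_k}$ are bounded in probability.

Take an independent copy $(n_k')$ of $(n_k)$. The variables $D_k=(-\frac12)^k(4^{n_k}-4^{n_k'})$ are independent and symmetric, and their partial sums are bounded in probability. Lévy's inequality
$$\Pr\Bigl(\max_{0\le k<m}|D_k|>t\Bigr)\le2\Pr\bigl(|D_0+\dots+D_{m-1}|>t\bigr)$$
shows that $\sup_{k\ge0}|D_k|<\infty$ a.s.

However, the events $\{n_k\ge k,\ n_k'=1\}$, $k\ge1$, are independent and have probabilities $1/(2k)$. Infinitely many of them occur a.s., and on the $k$-th one $|D_k|\ge2^{-k}(4^k-4)$. This is a contradiction. ∎

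### The rectangles

We construct variables $a,b,c,d$. The values of $b$ are called *rows*, the values of $d$ *columns*, and the pairs $(b,d)$ *cells*. The values of $a$ and $c$ will be finite rectangles containing the cell $(b,d)$. Put
$$X_b=\{\mathsf p_+,\mathsf p_-,\mathsf q_+,\mathsf q_-,\mathsf o\}\times\Omega,\qquad X_d=\{0,1,2,3\}\times\Omega .$$
Throughout, $\varepsilon$ ranges over the two signs. To each $\omega$ we attach seven rows,
$$p_\varepsilon=(\mathsf p_\varepsilon,\omega),\quad r_\varepsilon=(\mathsf p_{-\varepsilon},T\omega),\quad q_+=(\mathsf q_+,\bar\omega),\quad q_-=(\mathsf q_-,\omega),\quad o=(\mathsf o,\omega),$$
and five columns, numbered $0,\dots,4$ in this order:
$$(0,\omega),\quad(1,\omega),\quad(2,\bar\omega),\quad(3,\omega),\quad(1,T\omega).$$
Let $A(\omega)$ be the resulting $7\times5$ rectangle. Ten of its cells are *named*, as follows.

| | 0 | 1 | 2 | 3 | 4 |
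|---|---|---|---|---|---|
| $p_\varepsilon$ | · | · | $x_\varepsilon$ | $w_\varepsilon$ | · |
| $r_\varepsilon$ | · | · | $y_\varepsilon$ | $z_\varepsilon$ | · |
| $q_\varepsilon$ | · | · | · | $y'_\varepsilon$ | · |
| $o$ | · | · | · | · | · |

Only five cells of $A(\omega)$ belong to another rectangle $A(\omega')$:

- the two cells $(p_\varepsilon,1)$ also belong to $A(T^{-1}\omega)$;
- the two cells $(r_\varepsilon,4)$ also belong to $A(T\omega)$;
- the *central* cell $(q_+,2)$ belongs to the $\kappa(\omega)$ rectangles with $\bar\omega'=\bar\omega$.

There are no other overlaps, since $T$ changes $\rho$ and the bar does not. The five shared cells lie in five different rows.

Inside $A(\omega)$ we distinguish ten *squares*. Eight of them are *inner*:
$$S^1_\varepsilon=\{p_\varepsilon,r_\varepsilon\}\times\{0,2\},\qquad S^2_\varepsilon=\{p_\varepsilon,o\}\times\{2,3\},$$
$$S^3_\varepsilon=\{p_\varepsilon,q_\varepsilon\}\times\{0,3\},\qquad S^4_\varepsilon=\{r_\varepsilon,q_\varepsilon\}\times\{2,3\}.$$
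The other two are
$$S^{\rm in}=\{p_+,p_-\}\times\{1,2\},\qquad S^{\rm out}=\{r_+,r_-\}\times\{3,4\}.$$
The union $S^{\rm out}(\omega)\cup S^{\rm in}(T\omega)$ is a $2\times3$ rectangle, the *link* of $\omega$. Its two *middle* cells are the cells $(r_\varepsilon,4)$ of $A(\omega)$. Let $\mathcal C(\omega)$ consist of the eight inner squares and the link.

In Sections 2 and 3, the letter $A$ denotes one of the rectangles $A(\omega)$, and $C$ denotes a member of some $\mathcal C(\omega)$. The space $X_a$ consists of all $A$'s and all single-cell rectangles. The space $X_c$ consists of all $C$'s and all single-cell rectangles. Both are standard Borel, being finite disjoint unions of copies of $\Omega$ and $X_b\times X_d$.

### The measure

For $\sigma\in A$, put $\alpha^0_A(\sigma)=1$ at named cells and $100$ elsewhere. For $\sigma\in C$, put $\gamma^0_C(\sigma)=1$ at the middle cells of a link and $100$ in all other cases. Write $\delta[R,\sigma,R']$ for the unit mass at $a=R$, $(b,d)=\sigma$, $c=R'$.

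**Definition 2.** $P_*$ is the normalization of the finite measure
$$\mu=\int\Bigl(\sum_{\sigma\in A(\omega)}\alpha^0_{A(\omega)}(\sigma)\,\delta[A(\omega),\sigma,\{\sigma\}]+\sum_{C\in\mathcal C(\omega)}\sum_{\sigma\in C}\gamma^0_C(\sigma)\,\delta[\{\sigma\},\sigma,C]\Bigr)d\lambda(\omega).$$

## 3. Nonexistence of a Markov counterpart

Let $Q$ be any measure with the same marginals as $\mu$ on $ab$, $bc$, $cd$ and $da$. These marginals force $b$ to be a row, and $d$ a column, of both $a$ and $c$. Thus $(b,d)\in a\cap c$ almost everywhere.

Fix one of the 35 positions in the table, and let $\sigma(\omega)$ be the cell of $A(\omega)$ in that position. Define $\alpha_{A(\omega)}(\sigma(\omega))$ as the $\lambda$-density of the measure
$$F\mapsto Q\{a=A(\omega),\ (b,d)=\sigma(\omega)\text{ for some }\omega\in F\}.$$
The density exists because $Q^a=\mu^a$. Define $\gamma_C(\sigma)$ in the same way, using $c$. The nonnegative tables $\alpha_A$ and $\gamma_C$ have the same row and column sums as $\alpha^0_A$ and $\gamma^0_C$. In particular, they are uniformly bounded.

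We also need a reference measure $\nu$ on cells. On the cells in a noncentral position, let $\nu$ be the image of $\lambda$ under the injective map $\omega\mapsto\sigma(\omega)$. This is consistent on shared cells, because $T$ preserves $\lambda$. On central cells, let $\nu$ be the image of $\kappa^{-1}\lambda$. For every position and every measurable $f\ge0$ we then have
$$\int f\,d\lambda=\int\sum_{\omega:\,\sigma(\omega)=\sigma}f(\omega)\,d\nu(\sigma).\tag{2}$$

On the event that $a$ is a single cell, the distribution of $(b,d)$ is fixed by $Q^a=\mu^a$. The same holds for $c$. Computing the $\nu$-density $\pi$ of $(b,d)$ first through $a$ and then through $c$ gives
$$\pi(\sigma)=\sum_{A\ni\sigma}\alpha_A(\sigma)+\sum_{C\ni\sigma}\gamma^0_C(\sigma)=\sum_{A\ni\sigma}\alpha^0_A(\sigma)+\sum_{C\ni\sigma}\gamma_C(\sigma).\tag{3}$$
All such relations are understood almost everywhere. They may be combined freely, since $T^{\pm1}$ and changes of $s_0$ preserve null sets.

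From now on, $x_\varepsilon,w_\varepsilon,y_\varepsilon,y_\varepsilon',z_\varepsilon$ denote the entries of $\alpha_{A(\omega)}$ at the named cells. We write $g_\varepsilon$ for the entry of $\gamma$ at the middle cell $(r_\varepsilon,4)$ of the link of $\omega$. All of these are functions of $\omega$.

**Lemma 3.** *The ten named entries sum to $12$ when $z_+$ and $z_-$ are counted twice, and $g_++g_-=2$. Every other entry of the tables $\alpha_A$ and $\gamma_C$ is at least $32$.*

*Proof.* a) We use the standard checkerboard moves on contingency tables (cf. [5]). A $2\times2$ table with zero margins is a multiple of $\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$. A table with zero margins on a link is uniquely a sum of such multiples on its two squares. The differences $\gamma_C-\gamma^0_C$ therefore assign a checkerboard table $\Delta_S$ to every square $S$.

Consider the table $\alpha_A-\alpha^0_A-\sum_S\Delta_S$, where $S$ runs over the ten squares of $A$. By (3), it vanishes outside the five shared cells. Its row sums are zero and these cells lie in different rows, so it vanishes identically:
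$$\alpha_A=\alpha^0_A+\sum_S\Delta_S.\tag{4}$$

b) Let $t^k_\varepsilon$, $u$ and $v$ be the coefficients of the checkerboards on $S^k_\varepsilon$, $S^{\rm in}$ and $S^{\rm out}$. With a suitable choice of signs,
$$x_\varepsilon=1+\varepsilon u-t^1_\varepsilon-t^2_\varepsilon,\qquad y_\varepsilon=1+t^1_\varepsilon-t^4_\varepsilon,\qquad w_\varepsilon=1+t^2_\varepsilon-t^3_\varepsilon,$$
$$y'_\varepsilon=1+t^3_\varepsilon-t^4_\varepsilon,\qquad z_\varepsilon=1+\varepsilon v+t^4_\varepsilon,\qquad g_\varepsilon=1+\varepsilon(u\circ T-v).$$
The last formula uses $r_\varepsilon(\omega)=p_{-\varepsilon}(T\omega)$, and it gives $g_++g_-=2$. Adding the others gives
$$x_\varepsilon+y_\varepsilon+w_\varepsilon+y'_\varepsilon+2z_\varepsilon=6+\varepsilon(u+2v).\tag{5}$$
Summing over $\varepsilon$ yields the total $12$.

c) Nonnegativity implies $|u+2v|\le6$ and $|u\circ T-v|\le1$. Hence $2|u\circ T|\le|u|+8$. Since $u$ is bounded, taking essential suprema gives $|u|\le8$, and then $|v|\le7$.

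Each named entry is at most $12$, and $z_\varepsilon\le6$. The formulas in b) give successively
$$|t^4_\varepsilon|\le12,\qquad |t^1_\varepsilon|,\,|t^3_\varepsilon|\le23,\qquad |t^2_\varepsilon|\le34.$$
An unnamed cell of $A$ lies in at most two of its squares, so by (4) its entry is at least $100-68$. Every entry of $\gamma_C$ other than a middle entry is at least $100-34$. ∎

**Proposition 2.** *$P_*$ has no Markov counterpart for the cycle $a-b-c-d-a$.*

*Proof.* Suppose that $Q$, after normalization, also satisfies $I(a;c|bd)$ and $I(b;d|ac)$.

a) Fix one of the ten squares $S=S(\omega)$ of $A=A(\omega)$. Let $C=C(\omega)$ be $S$ itself if $S$ is inner, and the link containing $S$ otherwise. Put
$$f(\sigma)=\frac{\alpha_A(\sigma)\gamma_C(\sigma)}{\pi(\sigma)},\qquad\sigma\in S.$$
Given $(b,d)=\sigma$, the events $a=A$ and $c=C$ have probabilities $\alpha_A(\sigma)/\pi(\sigma)$ and $\gamma_C(\sigma)/\pi(\sigma)$. They are conditionally independent. By (2), for each position in $S$,
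$$Q\{a=A(\omega),\ c=C(\omega),\ (b,d)=\sigma(\omega)\text{ for some }\omega\in F\}=\int_Ff(\sigma(\omega))\,d\lambda .$$
Thus, unless $f$ vanishes on $S$, its four values are proportional to the conditional probabilities of these cells given $(a,c)=(A,C)$. By $I(b;d|ac)$, *the table $f$ has determinant zero.*

b) Write $\phi\asymp\psi$ if $K^{-1}\psi\le\phi\le K\psi$ a.e. for some constant $K$. A noncentral cell lies in a bounded number of rectangles $A$ and $C$, so the second expression in (3) gives $\pi\asymp1$ there. A central cell lies in $\kappa$ rectangles $A$ and $\kappa$ rectangles $C$, so there $\pi\asymp\kappa$.

By Lemma 3, the value $f(\sigma)$ is therefore comparable to the named entry at a named cell, to the entry $g$ at a middle cell, to $1/\kappa$ at a central cell, and to $1$ elsewhere.

The vanishing determinants on $S^1_\varepsilon,S^2_\varepsilon,S^3_\varepsilon$ now give
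$$y_\varepsilon\asymp x_\varepsilon\asymp w_\varepsilon\asymp y'_\varepsilon .$$
Those on $S^4_+$ and $S^4_-$ give
$$z_+\asymp\kappa x_+^2,\qquad z_-\asymp x_-^2.\tag{6}$$
Those on $S^{\rm out}(\omega)$ and $S^{\rm in}(T\omega)$ give
$$z_+g_-\asymp z_-g_+,\qquad (x_+\circ T)\,g_+\asymp(x_-\circ T)\,g_-.\tag{7}$$

c) If $x_+=x_-=0$, then all named entries vanish, contrary to Lemma 3. So none of the pairs $(x_+,x_-)$, $(z_+,z_-)$, $(g_+,g_-)$ is zero, and their ratios are defined in $[0,\infty]$. From (6) and (7),
$$\frac{x_+}{x_-}\circ T\asymp\frac{g_-}{g_+}\asymp\frac{z_-}{z_+}\asymp\frac1\kappa\Bigl(\frac{x_-}{x_+}\Bigr)^2 .$$
Hence $h=\log_2(x_+/x_-)$ satisfies (1) with a bounded $e$. This contradicts Lemma 2. ∎

**Consequence 1.** *Every Borel probability measure on $[0,1]^N$ has a Markov counterpart for $G$ if and only if $G$ is chordal.*

*Proof.* Sufficiency is Proposition 1(a). Otherwise take a chordless cycle $i_1,\dots,i_n$ with $n\ge4$. Let $(a,b,c,d)$ have law $P_*$, with each state space embedded as a Borel subset of $[0,1]$. Place $a,b,c$ at $i_1,i_2,i_3$, place $d$ at each of $i_4,\dots,i_n$, and place constants at the remaining vertices.

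The clique marginals force any counterpart to retain the constants, the equality of the copies of $d$, and the four edge marginals of $P_*$. Separating $i_1$ from $i_3$ gives $I(a;c|bd)$. Separating $i_2$ from $\{i_4,\dots,i_n\}$ gives $I(b;d|ac)$. This contradicts Proposition 2. ∎

**Remark 1.** Every coordinatewise finite or countable quantization of $P_*$ has a Markov counterpart, by Proposition 1(c).

**Remark 2.** Start from $P_*$ and alternately form the conditional products that impose $I(a;c|bd)$ and $I(b;d|ac)$. The resulting sequence does not converge in variation. Indeed, such convergence preserves conditional independence [9], so the limit would be a Markov counterpart.

## 4. Prescribed marginals of finite multiinformation

In [13, Consequence 3], finiteness is assumed only for the prescribed marginals. We now show that this assumption does not suffice for general graphs, even when an extension exists. We add noise to $P_*$ in such a way that the edge marginals still force the original structure. Forcing linear relations through a sum of squares is familiar from positive semidefinite completion on cycles (cf. [1]).

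**Proposition 3.** *There are a bipartite graph on nine vertices and a probability measure $P$ such that $M(P^K)\le\ln45$ for every clique $K$, but $P$ has no Markov counterpart.*

*Proof.* a) Define the *type* of a row or column as its first coordinate together with the $\rho$-component of its second coordinate. There are 15 row types and 12 column types. In every rectangle belonging to $X_a$ or $X_c$, distinct rows have distinct types, and so do distinct columns.

Under $P_*$, the laws of $b$ and $d$ given their types are atomless. Every atomless standard Borel probability space is Borel isomorphic to $[0,1]$ with Lebesgue measure [7, 17.41]. We may therefore write $b=(i,\xi)$ and $d=(j,\zeta)$. Here $i,j$ are the types, $\xi$ is uniform on $[0,1]$ given $i$, and $\zeta$ is uniform on $[0,1]$ given $j$.

Let $\eta$ be uniform on $[0,1]$ and independent of $(a,b,c,d)$. Put
$$b^\pm=(i,\xi\pm\eta),\qquad d^\pm=(j,\zeta\pm\eta).$$
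Let $P$ be the law of $(a,c,\eta,i,j,b^+,b^-,d^+,d^-)$. Join each of $a,c,\eta$ to each of $b^+,b^-,d^+,d^-$. Also join $i$ to $b^+,b^-$, and join $j$ to $d^+,d^-$. The graph is bipartite, and its maximal cliques are its edges.

b) Given any one of its neighbours, each of $b^\pm,d^\pm$ has density at most $1$ with respect to counting measure on types times Lebesgue measure on $[-1,2]$. For the neighbour $\eta$ this follows from the uniformity of $\xi$ or $\zeta$. For the other neighbours it follows from the uniformity of $\eta$.

Each edge marginal therefore has density at most $45$ with respect to a product probability measure. Mutual information does not exceed the relative entropy with respect to any product probability measure. Hence $M(P^K)\le\ln45$.

c) Let $Q$ have the edge marginals of $P$. The edges at $i$ force $b^\pm=(i,\xi^\pm)$ for some real variables $\xi^\pm$. Let $\varphi=\varphi(a,i)$ be the real coordinate of the row of $a$ having type $i$, or $0$ if there is no such row. Then
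$$(\xi^+-\varphi-\eta)^2+(\xi^--\varphi+\eta)^2=(\xi^+-\varphi)^2+(\xi^--\varphi)^2-2\eta\xi^++2\eta\xi^-+2\eta^2 .$$
Each term on the right is a bounded function of the variables on one edge. The left side vanishes under $P$, so it also vanishes under $Q$. Thus $\xi^\pm=\varphi\pm\eta$ holds $Q$-a.s.

Define $b=(i,(\xi^++\xi^-)/2)$, and define $d$ similarly. The triple $(a,b,\eta)$ is the same function of $(a,b^+)$ under $Q$ as under $P$. So under $Q$ the pair $(a,b)$ has law $P_*^{ab}$ and is independent of $\eta$. The same argument applies to $(c,b)$, $(a,d)$ and $(c,d)$.

d) Suppose that $Q$ is Markov. The seven variables other than $a,c$ generate the same σ-algebra as $(b,d,\eta)$, up to null sets. Hence $I(a;c|bd\eta)$ holds. The set $\{a,c,\eta\}$ separates $\{i,b^+,b^-\}$ from $\{j,d^+,d^-\}$, which gives $I(b;d|ac\eta)$.

Disintegrate $Q$ with respect to $\eta$. Since the σ-algebras are countably generated, almost every conditional law of $(a,b,c,d)$ has the four edge marginals of $P_*$ and satisfies $I(a;c|bd)$ and $I(b;d|ac)$. This contradicts Proposition 2. ∎

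## 5. Marginally continuous measures

A joint Lebesgue density restores existence, whatever the value of the multiinformation. We first show that two coordinates can be made to encode information about the others without changing any marginal that omits one of the two. The idea is related to the approximation of couplings by shuffles [11].

**Lemma 4.** *Let $Q$ have a Lebesgue density on $[0,1]^N$, and let $i\ne j$. Let $F$ be a Borel function of the coordinates outside $\{i,j\}$, with values in $\{0,\dots,K-1\}$. Then there are measures $Q_n$ with Lebesgue densities and Borel functions $F_n(x_i,x_j)$, with values in the same set, such that:*

- *$Q_n$ and $Q$ agree on $N\setminus\{i\}$ and on $N\setminus\{j\}$;*
- *$Q_n\to Q$ weakly;*
- *$Q_n(F_n\ne F)\to0$.*

*Proof.* Write $x=(s,t,z)$ with $s=x_i$ and $t=x_j$. Let $q$ be the density of $Q$, and let $\langle\cdot\rangle$ denote the fractional part. Divide the $(s,t)$-square into $n^2$ equal squares $J$.

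For fixed $J$ and $z$, put $m=\int_Jq\,ds\,dt$. If $m=0$, put $q_n=0$ on $J$. Otherwise let $q_1,q_2$ be the marginal densities of $q/m$ on $J$, let $U,V$ be their distribution functions, and put on $J$
$$q_n(s,t,z)=Km\,q_1(s)q_2(t)\,\mathbf 1\bigl\{\lfloor K\langle V(t)-U(s)\rangle\rfloor=F(z)\bigr\}.$$
The variables $U,V$ are uniform under $q_1,q_2$. Integrating out $t$ within $J$ therefore gives $mq_1(s)$, and integrating out $s$ gives $mq_2(t)$. So the measure $Q_n$ with density $q_n$ has the required marginals. The law of $(J,z)$ is also unchanged, which implies weak convergence.

Let $\bar q_n$ be the average of $q$ over $J$ with $z$ fixed. Then $\delta_n=\|q-\bar q_n\|_1\to0$. In the interior of $J$, both $|U(s)-\langle ns\rangle|$ and $|V(t)-\langle nt\rangle|$ are at most $m^{-1}\int_J|q-\bar q_n|$. Each therefore has $Q_n$-expectation at most $\delta_n$.

Under $Q_n$, given $(J,z)$, the variable $\langle V-U\rangle$ is uniform on $[F/K,(F+1)/K)$. It lies within $\theta$ of an endpoint with probability at most $2K\theta$. For $F_n=\lfloor K\langle nt-ns\rangle\rfloor$, Markov's inequality gives
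$$Q_n(F_n\ne F)\le2K\theta+2\delta_n/\theta .$$
Let $n\to\infty$ and then $\theta\to0$. ∎

**Proposition 4.** *A marginally continuous measure with atomless one-dimensional marginals has a Markov counterpart for every graph. In particular, this holds for every probability measure with a Lebesgue density on $\mathbb R^N$. The counterpart is not asserted to have a density.*

*Proof.* By the isomorphism theorem used in Section 4, we may assume that $P$ has a Lebesgue density on $[0,1]^N$. By Lemma 1 and induction on $|N|$, we may also assume that, in every separation $(A,B,C)$, the set $C$ contains two nonadjacent vertices.

Let $\Phi_0$ consist of the measures with a Lebesgue density and the clique marginals of $P$. Its weak closure $\Phi$ is a nonempty compact metrizable space, and all members of $\Phi$ have these marginals.

For distinct nonadjacent $i,j$, for $k\notin\{i,j\}$ and for $\theta>0$, put
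$$O_{ijk\theta}=\Bigl\{Q\in\Phi:\ \int|x_k-\psi(x_i,x_j)|\,dQ<\theta\text{ for some continuous }\psi\Bigr\}.$$
This set is open in $\Phi$.

To see that it is dense, take $Q\in\Phi_0$. Apply Lemma 4 with $K>1/\theta$ and $F=\min(\lfloor Kx_k\rfloor,K-1)$. No clique contains both $i$ and $j$, so $Q_n\in\Phi_0$. For large $n$,
$$\int|x_k-F_n/K|\,dQ_n\le1/K+Q_n(F_n\ne F)<\theta .$$
Approximating $F_n/K$ in $L^1(Q_n)$ by a continuous function of $(x_i,x_j)$ shows that $Q_n\in O_{ijk\theta}$. Since $Q_n\to Q$, density follows.

By Baire's theorem, some $Q\in\Phi$ belongs to all the sets $O_{ijk\theta}$ with rational $\theta$. Under this measure, every nonadjacent pair of coordinates determines all the coordinates almost surely. For every separation, $x_C$ therefore determines $x$, and $I(A;B|C)$ holds. ∎

Two cases lying between these results remain undecided.

**Problem 1.** Does Proposition 4 remain true when the one-dimensional marginals may have atoms? A positive answer would include Proposition 1(b) and (c).

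**Problem 2.** Can the graph in Proposition 3 be replaced by the four-cycle, with all four edge marginals of finite mutual information?
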